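# Constant-Factor Characterization of Safe Sets for Identical Discrete-Time Linear Agents with $k$-Hop Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the maximal safe set of a multi-agent system is determined by pairs of agents, and how much of it can be kept safe with $k$-hop information. The agents are identical, linear and disturbance-free. Their individual constraints are bounded, symmetric and convex, and their relative constraints are given by a common seminorm. We prove that the states passing all two-agent safety tests form the maximal safe set up to a scaling factor that depends only on the state and input dimension of one agent. Up to a factor of the same kind, a single-agent convex problem gives the loss caused by limited information. Its value is achievable on every graph. When the relative bounds equal the hop distances, it is also unavoidable on every graph of sufficiently large diameter. For one-dimensional double integrators the two-agent test is exact and the loss is computed explicitly. For nonidentical agents, no test on groups of bounded size has such a guarantee.

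## I. Introduction

Robot teams and vehicle formations must often keep relative states within prescribed bounds while using bounded inputs. The initial states from which this is possible form the maximal controlled invariant set [1]. Its dimension grows with the number of agents, and a controller that keeps it safe may need information from the whole network.

Distributed methods therefore certify a subset of it. Sadraddini and Belta [2] use linear programs under a given communication graph, and Chen et al. [3] use assume-guarantee contracts. For double integrators, Savla et al. [4] characterize admissible relative states and show that a spanning tree of links can be maintained. Liu et al. [5] combine $k$-hop observers with an invariant set built from one ellipsoid per agent and one relative constraint per nearby pair. Their construction raises two questions. Can conditions on single agents and pairs come close to the maximal safe set? What does a larger $k$ buy?

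In parallel, Fefferman and Shvartsman [6] proved a finiteness principle for Lipschitz selections. Suppose each point of a metric space carries a compact convex set of dimension at most $m$ in a Banach space. If every $2^{m+1}$ or fewer points admit a 1-Lipschitz selection, then the whole space admits a $\gamma(m)$-Lipschitz selection. Safe control is such a problem, with sets of trajectories as the convex sets. However, $m$ then grows with the time horizon, so this theorem gives no bound for safety over all time.

This paper answers both questions for identical agents with symmetric convex constraints. We know of no earlier bounds of this kind for general linear agents. There are three contributions.

1. Two-agent tests determine the maximal safe set up to a factor depending only on the dimension of one agent (Theorem 2). The factor is independent of the system matrices, the constraints, the graph and the number of agents. Identical dynamics cannot be dropped, and the factor cannot always be one (Proposition 1).
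2. A single-agent quantity $\Lambda(r)$ bounds the loss under an information radius $r(t)$ (Theorem 1). For hop-distance bounds on graphs of large diameter, no controller beats $\Lambda(r)/25$ (Theorem 3). This converse covers the observers of [5].
3. For one-dimensional double integrators we find the maximal safe set exactly on every graph and, in a stated parameter range, the order of $\Lambda(r)$ (Theorems 4 and 5).

The proof adapts several classical devices: Schur-type interpolation, maximal-volume pivoting, McShane's formula [7] and a dyadic partition of time. Passing from frequency bounds to time bounds with dimension-only constants is in the spirit of the Kreiss matrix theorem [8].

## II. PRELIMINARIES AND PROBLEM FORMULATION

Let $\mathbb N=\{0,1,\ldots\}$. An agent has $n_x$ states and $n_u$ inputs, and $n:=n_x+n_u$. The letter $C$ denotes positive constants that depend **only on $n$** and may change between occurrences. We write $f\asymp g$ if $g/C\le f\le Cg$.

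### A. Multi-Agent System

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ agents and hop distance $d(i,j)$. The agents obey
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad t\in\mathbb N, \tag{1}$$
with arbitrary real matrices $A,B$. A *trajectory from $x$* is a sequence $z(t)=(x(t),u(t))\in\mathbb R^n$ that satisfies (1) and $x(0)=x$.

Let $T$ be a norm and $S$ a seminorm on $\mathbb R^n$. We impose $T(z_i)\le1$ on every agent. We also impose $S(z_i-z_j)\le b_{ij}$, with $b_{ij}>0$, on a set of pairs containing $\mathcal E$. Let $\rho$ be the shortest-path metric generated by the weights $b_{ij}$. By the triangle inequality, the constraints are equivalent to
$$T(z_i(t))\le1,\qquad S(z_i(t)-z_j(t))\le\rho(i,j)\qquad\forall i,j,t. \tag{2}$$
Trajectories satisfying (2) are called *safe*.

This includes the model of [5] when the agents share their dynamics, their input bound, a bounded symmetric state polytope and the direction of the relative constraint.

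### B. Safe Sets

The *maximal safe set* $\mathcal X_{\max}$ consists of the states $(x_1,\ldots,x_N)$ from which safe trajectories exist.

The *pairwise safe set* $\mathcal X_{\rm pair}$ consists of the states for which each pair $i,j$, taken alone, has trajectories satisfying (2). An agent may use a different trajectory with each partner. Both sets are convex and symmetric, and $\mathcal X_{\max}\subseteq\mathcal X_{\rm pair}$.

### C. Control System

**Definition 1.** A *radius* is a nondecreasing function $r:\mathbb N\to(0,\infty)$ such that $r(t)/(t+1)$ is nonincreasing. A controller *has radius $r$* if each $u_i(t)$ is a function of the initial states $x_j(0)$ with $\rho(i,j)\le r(t)$. This function may be nonlinear and may depend on $i$, $t$ and the whole model.

When $\rho=d$, the definition covers three patterns.

- A single initial exchange over $k$ hops has radius $k$.
- Feedback from exact $k$-hop states at every step has radius $k(t+1)$.
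- The scheme of [5], with $k\ge2$ and estimates initialized from $k$-hop data, has radius $k+2t$. Indeed, each update uses the estimates of neighbors and the states and inputs of agents two hops away.

### D. Problem Formulation

Define the *loss* of a radius by
$$\lambda_{\rm opt}(r):=\inf\{\lambda\ge1:\ \text{some controller of radius }r\text{ is safe from all of }\lambda^{-1}\mathcal X_{\max}\}.$$

**Problem 1.** Compare $\mathcal X_{\rm pair}$ with $\mathcal X_{\max}$, and determine $\lambda_{\rm opt}(r)$, up to factors depending only on $n$.

## III. SINGLE-AGENT ANALYSIS AND LOCAL SELECTION

This section replaces trajectories by polynomials of bounded degree, one frequency region at a time. It then solves the network problem for these polynomials and shows how to reassemble them. All proofs are collected in the Appendix.

### A. Safety Norms

Let $\mathbb X\subseteq\mathbb R^{n_x}$ be the subspace of states that have a bounded trajectory. We exclude the trivial case $\mathbb X=\{0\}$.

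**Definition 2.** For $x\in\mathbb X$ and $0<\ell\le\infty$, let
$$|x|_\ell:=\min_{z\text{ from }x}\ \sup_t\ \max\{T(z(t)),\,S(z(t))/\ell\}.$$
Let $\mathcal X_{\rm test}\subseteq\mathbb X^N$ be defined by
$$|x_i|_\infty\le1,\qquad |x_i-x_j|_{\rho(i,j)}\le2\qquad\forall i\ne j. \tag{3}$$
For a radius $r$, let $\Lambda(r)$ be the least $\lambda$ such that every $x\in\mathbb X$ has a trajectory with
$$T(z(t))\le\lambda|x|_\infty,\qquad S(z(t))\le\lambda\,r(t)\,|x|_{r(t)}\qquad\forall t. \tag{4}$$

The minima exist because trajectories with a common bound on $T$ form a compact set under pointwise convergence. Each $|\cdot|_\ell$ is a norm, $|x|_\infty\le|x|_\ell$, and
$$\ell'|x|_{\ell'}\le\max\{\ell,\ell'\}\,|x|_\ell\qquad(0<\ell,\ell'<\infty). \tag{5}$$
Clearly $\Lambda(r)\ge1$. The optimal trajectories for $|\cdot|_{r(0)}$ show that $\Lambda(r)<\infty$. Subtracting the two trajectories of a pair gives $\mathcal X_{\rm pair}\subseteq\mathcal X_{\rm test}$.

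The norms and $\Lambda(r)$ involve one agent only. The next standard fact supplies convenient coordinates.

**Lemma 1.** Let $\tilde T$ be a norm and $\tilde S$ a seminorm on a real space of dimension at most $C$. There are a basis $(e_a)$ and numbers $s_a\ge0$ such that
$$\tilde T\Big(\sum c_ae_a\Big)\asymp\max_a|c_a|,\qquad \tilde S\Big(\sum c_ae_a\Big)\asymp\max_as_a|c_a|.$$

We fix real coordinates on $\mathbb R^n$ in which $T(z)\asymp\max_e|z_e|$ and $S(z)\asymp\max_e\beta_e|z_e|$.

### B. Polynomial Representation

Let $P(w)$ be the matrix $[\,I-wA,\ -wB\,]$, with its columns expressed in these coordinates. A real sequence $z$ is a trajectory from $x$ exactly when the formal power series $Z(w)=\sum_tz(t)w^t$ satisfies $PZ=x$.

Let $\Delta$ be the product of those $n_x\times n_x$ minors of $P$ that are not identically zero. Such minors exist because $P(0)$ has rank $n_x$. The degree of $\Delta$ is at most $q_0:=n_x\binom n{n_x}$. List its zeros in $|w|<1$, with multiplicity, as $\sigma_1,\ldots,\sigma_q$. Put
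$$W(w):=\prod_{m=1}^q(1-\bar\sigma_mw)^2,\qquad D(w):=\frac{W(w)\Delta(w)}{\prod_{m=1}^q(w-\sigma_m)},\qquad K:=2q_0+n_x.$$
The polynomial $D$ has degree at most $2q_0$ and no zero in $|w|<1$.

Let $V$ be the real vector space of all $\Pi\in\mathbb C[w]^n$ of degree at most $K$ such that $P\Pi=Dx$ for some $x\in\mathbb X$. Write $\pi(\Pi):=x$. Then $\pi$ is linear and $\dim V\le C$.

For $|\zeta|<1$ and $\delta=1-|\zeta|$, let $\|f\|_\zeta$ be the maximum of $|f|$ on the disc $|w-\zeta|\le\delta/2$. Define a norm and a seminorm on $V$ by
$$T_\zeta(\Pi):=\frac{\delta}{|D(\zeta)|}\max_e\|\Pi_e\|_\zeta,\qquad S_\zeta(\Pi):=\frac{\delta}{|D(\zeta)|}\max_e\beta_e\|\Pi_e\|_\zeta.$$

**Lemma 2.** Let $|\zeta|=1-\delta<1$ and $\alpha,\gamma>0$. Suppose that a trajectory from $x\in\mathbb X$ satisfies
$$\max\{T(z(t))/\alpha,\ S(z(t))/\gamma\}\le1+\delta(t+1)\qquad\forall t.$$
Then some $\Pi\in V$ satisfies $\pi(\Pi)=x$, $T_\zeta(\Pi)\le C\alpha$ and $S_\zeta(\Pi)\le C\gamma$.

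### C. Distributed Selection

Lemma 2 moves the problem to a space of bounded dimension. There the agents can make compatible choices from local data.

**Lemma 3.** Fix $|\zeta|<1$ and $R,\lambda>0$. Suppose that every $x\in\mathbb X$ has

**a)** for each $\ell\in(0,\infty)$, a preimage under $\pi$ with $T_\zeta\le\lambda|x|_\ell$ and $S_\zeta\le\lambda\ell|x|_\ell$;

**b)** a preimage with $T_\zeta\le\lambda|x|_\infty$ and $S_\zeta\le\lambda R|x|_R$.

Then there are maps $\Pi_i:\mathcal X_{\rm test}\to V$, each depending only on the $x_j$ with $\rho(i,j)\le R$, such that
$$\pi(\Pi_i)=x_i,\qquad T_\zeta(\Pi_i)\le C\lambda,\qquad S_\zeta(\Pi_i-\Pi_j)\le C\lambda\rho(i,j).$$

### D. Causal Reassembly

The choices made at different points $\zeta$ must now be added without accumulating error. No choice may be used before its information has arrived. For $m\in\mathbb N$, put $\delta_m:=2^{-m-1}$ and $\tau_m:=\lfloor2^{m-1}\rfloor$.

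**Lemma 4.** There are finite sets $\Gamma_m\subset\{|\zeta|=1-\delta_m\}$ and polynomials $\psi_\zeta$, $\zeta\in\Gamma_m$, with the following properties.

**a)** For $\zeta\in\Gamma_m$, only powers $w^t$ with $\tau_m\le t<2^{m+1}$ occur in $\psi_\zeta$.

**b)** $\sum_m\sum_{\zeta\in\Gamma_m}\psi_\zeta=1/D$ as power series.

**c)** If polynomials $f_\zeta$ of degree at most $K$ satisfy $\|f_\zeta\|_\zeta\le|D(\zeta)|/\delta_m$ for $\zeta\in\Gamma_m$, then every coefficient of $\sum_m\sum_{\zeta\in\Gamma_m}\psi_\zeta f_\zeta$ has modulus at most $C$.

## IV. SAFE SETS UNDER LIMITED INFORMATION

### A. Achievable Safe Sets

Lemmas 2–4 combine to give a controller.

**Theorem 1.** For every network (1)–(2) and every radius $r$, some controller of radius $r$ is safe from every state in $(C\Lambda(r))^{-1}\mathcal X_{\rm test}$. In particular,
$$\lambda_{\rm opt}(r)\le C\Lambda(r).$$

The controller is nonlinear and stores the initial states it receives. It enforces (2) for all time, although the state may leave the scaled set. A large radius answers the first part of Problem 1.

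**Theorem 2.** For every network (1)–(2),
$$\mathcal X_{\max}\subseteq\mathcal X_{\rm pair}\subseteq\mathcal X_{\rm test}\subseteq C\,\mathcal X_{\max},$$
where $C$ depends only on $n_x+n_u$.

By John's theorem [9], the norms in (3) may be replaced by quadratic ones. Thus one ellipsoid for the agent states, together with one ellipsoid for the state differences at each distance, describes $\mathcal X_{\max}$ up to a factor $C$.

### B. Converse Bounds

The next theorem shows that $\Lambda(r)$ is the true order of the loss on large networks. Its proof compares locally indistinguishable initial states, as is usual in distributed computing [10].

**Theorem 3.** Fix $A,B,T,S$ and an integer-valued radius $r$. There is a number $d_0$, depending on these data, such that every graph of diameter at least $d_0$, with $\rho=d$, satisfies
$$\Lambda(r)/25\le\lambda_{\rm opt}(r)\le C\Lambda(r).$$

Large paths, grids and expanders therefore all have the same loss up to $C$. The following examples mark the limits of Theorem 2.

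**Proposition 1.**

**a)** There is a network of three identical agents with $\mathcal X_{\max}\ne\mathcal X_{\rm pair}$.

**b)** Let $s\ge2$ and $\lambda\ge1$. There is a network of $s+1$ agents with $n_x=2$, $n_u=1$, common $B,T,S$, and different but arbitrarily close matrices $A_i$, with the following property. From some state $x$, every group of $s$ agents can be kept safe, but the whole network cannot be kept safe from $x/\lambda$.

## V. CASE STUDY

Consider scalar positions and velocities with
$$p_i(t+1)=p_i(t)+v_i(t),\qquad v_i(t+1)=v_i(t)+u_i(t), \tag{6}$$
and let $T=\max\{|p|/\bar p,\,|v|/\bar v,\,|u|/\bar u\}$ and $S=|p|/b$.

For $|v_i(0)|\le\bar v$, let $p_i^+(t)$ and $p_i^-(t)$ be the positions reached from $p_i(0)$ with the velocities $\min\{\bar v,v_i(0)+\bar ut\}$ and $\max\{-\bar v,v_i(0)-\bar ut\}$, respectively.

**Theorem 4.** For (6) and every metric $\rho$, one has $\mathcal X_{\max}=\mathcal X_{\rm pair}$. This set is given by
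$$|v_i(0)|\le\bar v,\quad p_i^-(t)\le\bar p,\quad p_i^+(t)\ge-\bar p,\quad p_i^-(t)-p_j^+(t)\le b\rho(i,j)\qquad\forall i,j,t. \tag{7}$$

The proof is a discrete form of Ilmanen's insertion of a $C^{1,1}$ function between a semiconvex and a semiconcave one [11]. The loss can also be evaluated.

**Theorem 5.** For (6), let $\rho=d$, $\bar u\le\min\{b,\bar v\}$ and $\bar p\ge2\bar v^2/\bar u$. For every radius $r\ge1$,
$$\Lambda(r)\asymp\min_{\tau=1,2,\ldots}\max\left\{1,\ \frac{\bar v}{\bar u\tau},\ \tau\sqrt{\frac{\bar u}{b\,r(\tau)}}\right\}. \tag{8}$$
Moreover, suppose that a set of the form $\{x_i^\top Q_ix_i\le1,\ |p_i-p_j|\le b\,d(i,j)\ \forall i,j\}$ lies between $\lambda^{-1}\mathcal X_{\max}$ and $\mathcal X_{\max}$. Then $\lambda\ge\bar v/(2\sqrt{\bar ub})$.

Balancing the last two terms of (8) gives Table I. By Theorem 3, its entries are the optimal losses on graphs of large diameter, up to absolute constants.

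**Table I.** Order of the loss. Values below 1 are replaced by 1.

| Information pattern | $r(t)$ | Loss |
|---|---|---|
| One initial $k$-hop exchange | $k$ | $\big(\bar v^2/(\bar ubk)\big)^{1/4}$ |
| Radius of the observers in [5] | $k+2t$ | $\min\big\{\big(\bar v^2/(\bar ubk)\big)^{1/4},\ (\bar v/b)^{1/3}\big\}$ |
| $k$ hops at every step | $k(t+1)$ | $\big(\bar v/(bk)\big)^{1/3}$ |

The last assertion of Theorem 5 concerns sets of the form used in [5]. Up to a constant, their loss is at least the square of the loss attainable after a single 1-hop exchange. The second row shows that, under the radius $k+2t$, increasing $k$ does not change the order of the optimal loss until $k$ reaches order $\bar v^{2/3}b^{1/3}/\bar u$.

## VI. CONCLUSION

For identical linear agents under the symmetric constraints (2), two-agent tests determine the maximal safe set up to a factor depending only on the agent dimension. For hop-distance bounds on graphs of large diameter, a single-agent problem determines the value of $k$-hop information to the same accuracy. The general constant produced by the proof is large and has not been optimized. Disturbances and asymmetric constraints are not treated.

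## APPENDIX

***Proof of Lemma 1.*** By John's theorem [9], a norm in dimension $m$ is within a factor $\sqrt m$ of a Euclidean norm. Apply this to $\tilde T$, and to $\tilde S$ on the quotient by its kernel. Diagonalize the two quadratic forms simultaneously, and compare the Euclidean and maximum norms. ∎

***Proof of Lemma 2.*** Put $h_e:=\max\{1/\alpha,\beta_e/\gamma\}$ and $\|z\|_h:=\max_eh_e|z_e|$ on $\mathbb C^n$. It suffices to find $\Pi$ of degree at most $K$ with $P\Pi=Dx$ and $h_e\|\Pi_e\|_\zeta\le C|D(\zeta)|/\delta$ for all $e$.

The function $Y(w)=\sum_tz(t)w^t$ satisfies $PY=x$ and, for $|w|<1$,
$$\|Y(w)\|_h\le C\omega(1-|w|),\qquad\omega(s):=s^{-1}+\delta s^{-2}. \tag{9}$$

*Step 1: interpolation at the zeros of $\Delta$.* Define
$$\varphi_m(w):=\frac{w-\sigma_m}{1-\bar\sigma_mw},\qquad\kappa_m(w):=\frac{1-|\sigma_m|^2}{1-\bar\sigma_mw}.$$
Set $Y_0:=Y$ and $Y_m:=\big(Y_{m-1}-\kappa_m^2Y_{m-1}(\sigma_m)\big)/\varphi_m$. These functions are holomorphic in the unit disc because $\kappa_m(\sigma_m)=1$.

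We show by induction that $\kappa_m^2Y_{m-1}(\sigma_m)$ and $Y_m$ satisfy (9). For the first function, use
$$|\kappa_m(w)|\le2\min\Big\{1,\frac{1-|\sigma_m|}{1-|w|}\Big\},$$
together with the facts that $\omega(s)$ decreases and $s^2\omega(s)$ increases.

For $Y_m$, division by $\varphi_m$ costs at most a factor 2 where $|\varphi_m|\ge1/2$. On the disc $|\varphi_m|\le1/2$, the ratio $(1-|w|)/(1-|\sigma_m|)$ lies in $[1/3,3]$. Hence $\omega(1-|w|)$ varies there by a factor of at most 81, and the maximum principle extends the bound from the boundary of this disc. There are only $q\le q_0$ induction steps.

Consequently
$$J:=\sum_{m=1}^q\varphi_1\cdots\varphi_{m-1}\kappa_m^2\,Y_{m-1}(\sigma_m)$$
satisfies (9), and $Y-J=\varphi_1\cdots\varphi_qY_q$. Both $WJ$ and $DJ$ are polynomial vectors of degree at most $2q_0$. The polynomial vector $W(x-PJ)=WP(Y-J)$ is divisible by $\prod_m(w-\sigma_m)$. Therefore $D(x-PJ)$ is divisible by $\Delta$.

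Every zero of $D$ is at distance at least $\delta$ from $\zeta$, so
$$|D(w)|\asymp|D(\zeta)|\qquad\text{for }|w-\zeta|\le\delta/2. \tag{10}$$
On that disc, $\omega(1-|w|)\le6/\delta$. Thus
$$h_e\|DJ_e\|_\zeta+h_e\|D(Y-J)_e\|_\zeta\le C|D(\zeta)|/\delta. \tag{11}$$

*Step 2: correction by a maximal minor.* For a set $I$ of $n_x$ columns, let $\Delta_I:=\det P_I$. Choose $I$ to maximize $\|\Delta_I\|_\zeta/\prod_{e\in I}h_e$. Then $\Delta_I\not\equiv0$, so $\Delta_I$ divides $\Delta$.

Define $E$ by $E_I:=P_I^{-1}D(x-PJ)$ and $E_e:=0$ for $e\notin I$. By Step 1, $E$ is a polynomial vector of degree at most $(n_x-1)+(2q_0+1)=K$. The vector $\Pi:=DJ+E$ satisfies $P\Pi=Dx$.

Since $x-PJ=P(Y-J)$, Cramer's rule gives, for $e\in I$,
$$\Delta_IE_e=\sum_{f\notin I\setminus\{e\}}\pm\,\Delta_{(I\setminus\{e\})\cup\{f\}}\,D\,(Y-J)_f.$$
Maximality gives $h_e\|\Delta_{(I\setminus\{e\})\cup\{f\}}\|_\zeta\le h_f\|\Delta_I\|_\zeta$. By (11),
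$$h_e\|\Delta_IE_e\|_\zeta\le C\|\Delta_I\|_\zeta\,|D(\zeta)|/\delta.$$

Nonzero polynomials satisfy $\|f\|_\zeta\|g\|_\zeta\le2^{\deg f+\deg g}\|fg\|_\zeta$. To see this, rescale to the unit disc, where the Mahler measure $\mathsf M$ is multiplicative and $\mathsf M(f)\le\max|f|\le2^{\deg f}\mathsf M(f)$ [12]. Hence $h_e\|E_e\|_\zeta\le C|D(\zeta)|/\delta$. Together with (11), this bounds $\Pi$. ∎

***Proof of Lemma 3.*** After dividing $T_\zeta$ and $S_\zeta$ by $\lambda$, we may take $\lambda=1$.

*Step 1: two linear right inverses of $\pi$.* Apply Lemma 1 to $|\cdot|_\infty$ and $|\cdot|_R$ on $\mathbb X$, and lift the basis vectors by b). This gives a linear right inverse $L$ with
$$T_\zeta(Lx)\le C|x|_\infty,\qquad S_\zeta(Lx)\le CR|x|_R.$$

Next take a positive semidefinite quadratic form comparable to $S_\zeta^2$. Its minimizers on the fibers of $\pi$ exist and are the vectors orthogonal to $\ker\pi$ for this form. They can therefore be chosen linearly. This gives a linear right inverse $L_0$ with
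$$S_\zeta(L_0\pi(\Pi))\le CS_\zeta(\Pi)\qquad\forall\,\Pi\in V.$$

Apply Lemma 1 to $T_\zeta,S_\zeta$ on $\ker\pi$, and write $(L-L_0)x=\sum_ac_a(x)e_a$.

*Step 2: the coordinates are nearly Lipschitz.* Assume (3). Let $i\ne j$, $x=x_i-x_j$ and $\ell=\rho(i,j)$, and take the preimage $\Pi$ of $x$ from a). Then
$$(L-L_0)x=(Lx-\Pi)+(\Pi-L_0x).$$
Both terms lie in $\ker\pi$. The first has $T_\zeta\le C$. Also $S_\zeta(L_0x)\le C\ell$, so the second has $S_\zeta\le C\ell$. Hence $s_a|c_a(x)|\le C(s_a+\ell)$.

On the other hand, (5) gives $s_a|c_a(x)|\le CS_\zeta(Lx)\le C\max\{R,\ell\}$. With $R_a:=\min\{s_a,R\}$, we obtain
$$s_a|c_a(x_i)-c_a(x_j)|\le C_1\big(R_a+\rho(i,j)\big), \tag{12}$$
where $C_1$ depends only on $n$.

*Step 3: local regularization.* If $s_a=0$, let $f_a(i):=c_a(x_i)$. Otherwise let
$$f_a(i):=\min_{j:\ \rho(i,j)\le R_a}\big\{c_a(x_j)+2C_1\rho(i,j)/s_a\big\}.$$
By (12), the expression in braces is at least $c_a(x_i)+C_1(\rho(i,j)-R_a)/s_a$ for every $j\in\mathcal V$. At $j=i$ it equals $c_a(x_i)$. The minimum is therefore unchanged if it is taken over all of $\mathcal V$. It follows that
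$$|f_a(i)-c_a(x_i)|\le C_1,\qquad s_a|f_a(i)-f_a(j)|\le2C_1\rho(i,j).$$

Finally, set
$$\Pi_i:=L_0x_i+\sum_af_a(i)e_a=Lx_i+\sum_a\big(f_a(i)-c_a(x_i)\big)e_a.$$
The first expression bounds $S_\zeta(\Pi_i-\Pi_j)$, and the second bounds $T_\zeta(\Pi_i)$. Only states within distance $R$ of $i$ are used. ∎

***Proof of Lemma 4.*** Choose a smooth function $\chi$, compactly supported in $(1/2,2)$, with $\sum_{m\ge0}\chi(2^{-m}s)=1$ for $s\ge1$. Put
$$a_m(t):=\frac{\chi(2^{-m}(t+1))}{(t+1)^2},\qquad H_m(w):=\sum_ta_m(t)w^t,$$
with $a_m(t)=0$ for $t<0$. The sequence $a_m$ is supported in $\tau_m\le t<2^{m+1}$. It equals $4^{-m}$ times a fixed smooth function of $2^{-m}(t+1)$. Its $j$-th differences are therefore at most $C\delta_m^{j+2}$ in modulus for $0\le j\le K$.

Write $F:=1/D=\sum_tF_tw^t$, and let
$$G:=F+3wF'+w^2F''=\sum_t(t+1)^2F_tw^t.$$
Partition the circle $\eta=(1-\delta_m)e^{\mathrm i\theta}$ into arcs of length at most $\delta_m/4$. Let $\Gamma_m$ contain one point $\zeta$ of each arc, and define
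$$\psi_\zeta(w):=\frac1{2\pi}\int_{\text{arc of }\zeta}G(\eta)H_m(w/\eta)\,d\theta.$$
Property a) is immediate. Integration over the whole circle gives
$$\sum_{\zeta\in\Gamma_m}\psi_\zeta=\sum_t\chi(2^{-m}(t+1))F_tw^t,$$
which proves b).

For c), let $\eta$ lie on the arc of $\zeta$, and expand $f_\zeta(w)=\sum_{j\le K}g_j(w-\eta)^j$. Cauchy's estimate on $|w-\eta|\le\delta_m/4$, combined with (10), gives $|g_j|\le C|D(\eta)|\delta_m^{-j-1}$.

The coefficient of $w^t$ in $(w-\eta)^jH_m(w/\eta)$ is $\pm\eta^{j-t}$ times a $j$-th difference of $a_m$. It vanishes unless
$$\tau_m\le t<2^{m+1}+K, \tag{13}$$
and in this range $|\eta|^{-t}\le C$. Every coefficient of $H_m(w/\eta)f_\zeta(w)$ is thus at most $C\delta_m|D(\eta)|$ in modulus.

Logarithmic differentiation of $F$ gives $|G(\eta)D(\eta)|\le C\big(1+\sum_\sigma|\eta-\sigma|^{-2}\big)$, where $\sigma$ runs over the zeros of $D$. Since $|\sigma|\ge1$,
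$$\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|\eta-\sigma|^2}=\frac1{|\sigma|^2-|\eta|^2}\le\frac1{\delta_m}.$$
Hence every coefficient of $\sum_{\zeta\in\Gamma_m}\psi_\zeta f_\zeta$ has modulus at most $C$. For each $t$, at most $C$ values of $m$ satisfy (13). Summing over them proves c). ∎

***Proof of Theorem 1.*** Fix $\zeta\in\Gamma_m$ and put $R:=r(\tau_m)$. We verify the hypotheses of Lemma 3 with $\lambda=C\Lambda(r)$. They are trivial for $x=0$.

Hypothesis a) follows from Lemma 2 applied to the optimal trajectory for $|x|_\ell$, since $\Lambda(r)\ge1$. For b), use (5), Definition 1 and $\tau_m+1\ge2^{m-1}$ to get
$$r(t)|x|_{r(t)}\le\max\{r(t),R\}\,|x|_R\le4\big(1+\delta_m(t+1)\big)R|x|_R.$$
Lemma 2 thus applies to the trajectory in (4), with $\alpha=\Lambda(r)|x|_\infty$ and $\gamma=4\Lambda(r)R|x|_R$.

For a state in $\mathcal X_{\rm test}$, let $\Pi_{i,\zeta}$ be the vectors given by Lemma 3, and put
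$$Z_i:=\sum_m\sum_{\zeta\in\Gamma_m}\psi_\zeta\,\Pi_{i,\zeta}.$$
Lemma 4b) gives $PZ_i=x_i$. Since $P$ has real coefficients and $x_i$ is real, the real parts $z_i(t)$ of the coefficients of $Z_i$ form a trajectory from $x_i$.

Apply Lemma 4c) to each coordinate of $Z_i$ and of $Z_i-Z_j$, the latter with weight $\beta_e$. This yields
$$T(z_i(t))\le C_2\Lambda(r),\qquad S(z_i(t)-z_j(t))\le C_2\Lambda(r)\rho(i,j),$$
where $C_2\ge1$ depends only on $n$.

By Lemma 4a), $z_i(t)$ involves only indices $m$ with $\tau_m\le t$. It therefore depends only on initial states within distance $r(t)$ of $i$.

The controller multiplies the initial states by $C_2\Lambda(r)$, applies this construction, and divides the resulting inputs by $C_2\Lambda(r)$. It is safe from $(C_2\Lambda(r))^{-1}\mathcal X_{\rm test}$. The bound on $\lambda_{\rm opt}$ follows from $\mathcal X_{\max}\subseteq\mathcal X_{\rm test}$. ∎

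***Proof of Theorem 2.*** Only the last inclusion remains. Choose $\ell_*>0$ with $S\le\ell_*T$, and let $r\equiv\ell_*$. The optimal trajectory for $|x|_\infty$ satisfies (4) with $\lambda=1$. Hence $\Lambda(r)=1$, and Theorem 1 applies. ∎

***Proof of Theorem 3.*** The upper bound is Theorem 1. If the lower bound fails, there are graphs with diameters tending to infinity, each with a controller of radius $r$ that is safe from $\lambda^{-1}\mathcal X_{\max}$, where $\lambda:=\Lambda(r)/25$.

Fix $x$ with $|x|_\infty=1$. In one of these graphs, let $o$ be an endpoint of a longest shortest path. For $s\in[0,1]$, let $\xi_i^s$ be the closed-loop trajectory of agent $i$ when all agents start at $sx/(2\lambda)$. These trajectories are safe.

Fix $t$, and put $R:=r(t)$ and $M:=\lceil|x|_R\rceil\le2|x|_R$. Suppose that the diameter is at least $3RM$. Choose agents $i_0=o,i_1,\ldots,i_M$ along the path with $d(o,i_m)=3Rm$, and let $s_m:=1-m/M$. For $0\le m<M$, define
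$$\phi_j:=\min\{1,\max\{0,\ 3m+2-d(o,j)/R\}\}.$$

Let $z^\infty$ and $z^R$ be optimal trajectories for $|x|_\infty$ and $|x|_R$. Since $|\phi_i-\phi_j|\le d(i,j)/R$, the trajectories $\frac12(s_{m+1}z^\infty+\phi_jz^R/M)$ are safe. The controller is therefore safe from
$$x_j(0)=(s_{m+1}+\phi_j/M)\,x/(2\lambda).$$

Within $R$ hops of $i_m$, these states equal $s_mx/(2\lambda)$. Within $R$ hops of $i_{m+1}$, they equal $s_{m+1}x/(2\lambda)$. An agent's state and input at time $t$ depend only on initial states within $R$ hops. Thus (2) gives
$$S\big(\xi_{i_m}^{s_m}(t)-\xi_{i_{m+1}}^{s_{m+1}}(t)\big)\le3R.$$
Sum over $m$, and use $S(\xi_{i_M}^0(t)-\xi_o^0(t))\le3RM$. This gives $S(\xi_o^1(t)-\xi_o^0(t))\le6RM$.

The sequence $z:=2\lambda(\xi_o^1-\xi_o^0)$ is a trajectory from $x$, and its definition does not involve $t$. It satisfies $T(z(t))\le4\lambda$ for all $t$. For each fixed $t$, it also satisfies $S(z(t))\le24\lambda r(t)|x|_{r(t)}$ once the diameter is large enough.

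A pointwise limit along a subsequence of the graphs satisfies (4) with $24\lambda$. Since $x$ was arbitrary, $\Lambda(r)\le24\Lambda(r)/25$, a contradiction. ∎

***Proof of Proposition 1.*** **a)** Take $x=(g,y)\in\mathbb R^3\times\mathbb R^3$ with $g(t+1)=0$ and $y(t+1)=g(t)+u(t)(1,1,1)^\top$. Let $T=\|z\|_\infty/3$, $S=\|y\|_\infty$, and $b_{ij}=3/2$ for all pairs. Start with $y_i(0)=0$, and with $g_1(0),g_2(0),g_3(0)$ equal to $(0,1,2),(1,2,0),(2,0,1)$.

With indices modulo 3, each $g_i(0)-g_{i+1}(0)$ has entries $-1,-1,2$ in some order. Safety of that pair forces $u_i(0)-u_{i+1}(0)=-1/2$. It is achieved by $u_i(0)=-1/2$ with all other inputs zero. The three forced equations are inconsistent, since their left sides sum to zero.

**b)** For $i=0,\ldots,s$ and small $\epsilon>0$, let $w_i:=1/2+i\epsilon\le3/4$ and
$$y_i(t+1)=u_i(t),\qquad\eta_i(t+1)=(\eta_i(t)-y_i(t))/w_i.$$
Impose $|y_i|,|u_i|\le1$ and $|\eta_i|\le4$, and impose $|y_i-y_j|\le b$ for all pairs. Write $Y_i(w):=\sum_ty_i(t)w^t$. The individual constraints hold exactly when $|y_i(t)|\le1$ for all $t$ and $Y_i(w_i)=\eta_i(0)$.

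Let $x$ have $\eta_0(0)=\theta:=\frac12(\epsilon/2)^{s-1}$ and all other entries zero. Without agent 0, zero inputs are safe. Without agent $j\ge1$, all remaining agents can use
$$Y(w)=2\theta w\prod_{i\ne0,j}\frac{w-w_i}{w_0-w_i},$$
whose coefficients have modulus at most 1.

Suppose that $x/\lambda$ could be kept safe for every $b>0$. By compactness, there would be one series $Y$ with coefficients in $[-1,1]$, with $Y(w_0)=\theta/\lambda$, and with $Y(w_i)=0$ for $i\ge1$. Its $s$-th finite difference gives
$$\theta/\lambda\le\epsilon^s\max_{[1/2,3/4]}|Y^{(s)}|\le\epsilon^s\,s!\,4^{s+1}.$$
This is false for small $\epsilon$. Hence some $b>0$ gives the required example. ∎

***Proof of Theorem 4.*** Every trajectory of agent $i$ with $T\le1$ lies between $p_i^-$ and $p_i^+$. Hence the states in $\mathcal X_{\rm pair}$ satisfy (7). It remains to construct safe trajectories from (7). Define
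$$\underline y_i:=\max\Big\{-\bar p,\ \max_j\big(p_j^--b\rho(i,j)\big)\Big\},\qquad\overline y_i:=\min\Big\{\bar p,\ \min_j\big(p_j^++b\rho(i,j)\big)\Big\}.$$

By (7) and the triangle inequality, $\underline y_i\le\overline y_i$. At $t=0,1$, both equal the prescribed position $p_i^-(t)=p_i^+(t)$. Both are $\bar v$-Lipschitz in $t$ and $b$-Lipschitz in $i$ with respect to $\rho$.

Write $\nabla^2y(t):=y(t+1)-2y(t)+y(t-1)$. Maxima preserve lower bounds on $\nabla^2$, and minima preserve upper bounds. Thus $\nabla^2\underline y_i\ge-\bar u$ and $\nabla^2\overline y_i\le\bar u$.

Start from $y_i=\underline y_i$. Keep $y_i(0)$ fixed, and repeatedly apply, for all $i$ and all $t\ge1$ at once,
$$y_i(t)\leftarrow\operatorname{median}\Big\{\underline y_i(t),\ \overline y_i(t),\ \tfrac12\big(y_i(t-1)+y_i(t+1)\big)\Big\}.$$
The update is monotone, so the iterates increase to a fixed point $y$ with $\underline y\le y\le\overline y$. The median is nonexpansive in the maximum norm, and the values at $t=0,1$ never change. Both Lipschitz bounds are therefore preserved.

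If $\nabla^2y_i(t)<0$, then $y_i(t)=\underline y_i(t)$, and so $\nabla^2y_i(t)\ge\nabla^2\underline y_i(t)\ge-\bar u$. Symmetrically, $\nabla^2y_i(t)\le\bar u$. The positions $y_i$ thus define safe trajectories from the given state. ∎

***Proof of Theorem 5.*** For $1\le\ell\le\infty$, let $g(\ell):=\min\{\bar v,\sqrt{\bar ub\ell}\}\ge\bar u$. We first show that
$$\frac{|v|}{2g(\ell)}\le|(0,v)|_\ell\le\frac{2|v|}{g(\ell)}. \tag{14}$$

Uniform braking from $(0,g)$ in $\lceil g/\bar u\rceil$ steps keeps $|p|\le2g^2/\bar u\le\min\{\bar p,2b\ell\}$. This proves the upper bound and shows that $|(0,\bar v)|_\infty=1$.

Conversely, $|(0,v)|_\ell\le1$ implies $|v|\le\bar v$. For finite $\ell$ it also implies $\tau|v|\le b\ell+\bar u\tau(\tau-1)/2$ for every integer $\tau\ge1$. Taking $\tau=\lceil\sqrt{b\ell/\bar u}\,\rceil$ gives $|v|\le\frac32\sqrt{\bar ub\ell}$, which proves the lower bound.

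Staying at rest is optimal from $(p,0)$ for every $\ell$. Hence $|(p,0)|_\ell\le|(p,v)|_\ell$ and $|(0,v)|_\ell\le2|(p,v)|_\ell$. By superposition and (14), $\Lambda(r)$ is within an absolute factor of the least $\lambda\ge1$ for which a trajectory from $(0,\bar v)$ satisfies
$$T(z(t))\le\lambda,\qquad|p(t)|\le\lambda\max\Big\{b\,r(t),\ \bar v\sqrt{b\,r(t)/\bar u}\Big\}. \tag{15}$$

Let $\mu$ be the right side of (8). Since $\tau^2/r(\tau)$ increases, the minimum is attained at some $\tau\le\lceil\bar v/\bar u\rceil$. Braking uniformly for $\tau$ steps gives $|u|\le\mu\bar u$ and $|p(t)|\le\bar v\min\{t,\tau\}\le\bar p$. Moreover,
$$\min\{t,\tau\}/\sqrt{r(t)}\le\tau/\sqrt{r(\tau)}\le\mu\sqrt{b/\bar u}.$$
Thus (15) holds with $\lambda=\mu$.

Conversely, assume (15), and let $\tau:=\lceil\bar v/(\lambda\bar u)\rceil\le2\bar v/\bar u$. Then $\bar v/(\bar u\tau)\le\lambda$, and
$$p(\tau)\ge\tau\bar v-\lambda\bar u\tau(\tau-1)/2\ge\tau\bar v/2\ge\bar u\tau^2/4.$$
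Whichever term attains the maximum in (15), it follows that $\tau\le2\lambda\sqrt{b\,r(\tau)/\bar u}$. Hence $\mu\le2\lambda$, which proves (8).

For the last assertion, the given set contains the state in which every agent is at $(0,\bar v/\lambda)$. By its form, it also contains the state obtained by reversing one agent's velocity. That state lies in $\mathcal X_{\max}$, so (3) gives $|(0,2\bar v/\lambda)|_1\le2$. By (14), $\lambda\ge\bar v/(2\sqrt{\bar ub})$. ∎
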